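\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\comp}[1]{\overline{#1}}
\newcommand{\bh}{\hat{\beta}}
\newcommand{\gh}{\hat{\gamma}}
\newcommand{\bmed}{\hat{\beta}^{\mathrm{med}}}
\newcommand{\blz}{\hat{\beta}^{\mathrm{lass0}}}
\newcommand{\Rec}{\mathcal{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{\bf The limits of Lasso-Zero: how far straw can move the null space property}
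\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign recovery is studied in the linear model $y=X\beta^0+\epsilon$. Lasso-Zero solves basis pursuit $M$ times, each time with a fresh noise dictionary appended to $X$, and thresholds the componentwise median. Its known guarantees concern the version without dictionaries. That version, like any thresholded Lasso, misses some sign pattern whenever the null space constant $\rho$ exceeds~$1$. We show that the full estimator can cross this barrier, and by how much. If $\rho>1$, some sign pattern is missed with probability at least $(1-\rho^{-2})^{M/2+o(M)}$, and we construct standardized designs that attain this exponent for signals of a suitable common amplitude. The gain disappears if recovery is required for all sufficiently large coefficients. For that requirement we give necessary conditions and sufficient conditions in terms of one number, valid for every design with unique basis pursuit solutions. In the segmentation problem, with square standard Gaussian dictionaries and $M$ polynomial in $n$, they put the critical number of equidistant jumps at order $(n^2/\log n)^{1/3}$. Without dictionaries there is no such limit.
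\end{abstract}

\section{Introduction}

\subsection{Sign recovery and the null space property}

Consider the linear model
\begin{equation}\label{model}
y=X\beta^0+\epsilon,\qquad X\in\R^{n\times p},\quad \epsilon\sim N_n(0,\sigma^2I),\quad \sigma>0,
\end{equation}
where the goal is to find the signs of the sparse vector $\beta^0$. For $\ell_1$-based methods, the difficulty of a support $S$ is measured by the \emph{null space constant}
\[
\rho(X,S):=\inf\{\rho\ge0 : \norm{h_S}_1\le\rho\norm{h_{\comp S}}_1\ \text{ for all } h\in\ker X\}.
\]
The stable null space property is the inequality $\rho(X,S)<1$. Under it, and if $\rank X=n$, thresholded basis pursuit (BP) finds the signs of every $\beta^0$ with support $S$ whose smallest nonzero modulus $\beta^0_{\min}$ is large enough. This is Theorem~1 of \citet{DS}.

The value $1$ is a barrier for a whole family of estimators. Call a vector $b$ \emph{$\ell_1$-minimal} if it minimizes the $\ell_1$-norm on $b+\ker X$. BP, the Lasso, the square-root Lasso and the Dantzig selector only return such vectors. If $\rho(X,S)>1$, some sign pattern on $S$ is not identifiable in the sense of \citet{TB}, and it cannot be obtained by thresholding any $\ell_1$-minimal vector.

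The estimator that \citet{DS} recommend is not thresholded BP, however. Their Lasso-Zero appends $q$ random columns to $X$, which they call straw, and solves BP. It repeats this $M$ times and takes a median before thresholding. Each run returns an $\ell_1$-minimal vector, but the median need not be one. We ask how far the design condition of their theorem can be relaxed for this estimator.

\subsection{Approach and contribution}

The answer depends on what is assumed about the amplitudes.

When the amplitudes lie in a suitable bounded range, the barrier can be crossed. If $\rho(X,S)=\rho>1$, then for some sign pattern a single run can get only a weighted fraction $\frac12+\frac1{2\rho}$ of the signs right. This gives a binomial lower bound on the error, valid for all designs, amplitudes and thresholds (Theorem~\ref{thm:lower}). Since the fraction exceeds one half, a majority vote may still succeed, and we build standardized designs on which it does, with the recommended choice $q=n$ (Theorem~\ref{thm:example}). The two results match: the best possible error probability is
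\[
(1-\rho^{-2})^{M/2+o(M)}.
\]
The construction also gives rank-deficient designs with $p<n$ on which all thresholded $\ell_1$-minimal estimators miss a pattern of bounded size. On the same designs Lasso-Zero, with $M$ of order $\log p$, recovers any given signal with at most $p/40$ nonzero entries in the admissible range of amplitudes.

When only $\beta^0_{\min}$ is constrained, as in the theorem of Descloux and Sardy, the dictionaries cannot weaken the condition on the design, and they may strengthen it. The reason is that a run which uses straw to fit the large coefficients does not react to much smaller ones. For designs with unique BP solutions, this reduces the median to a feasibility problem for one dictionary (Theorem~\ref{thm:uniform}), which is governed by one Gaussian expectation (Corollary~\ref{cor:delta}). We solve the feasibility problem, up to constants, for the segmentation design simulated by \citet{DS} (Theorem~\ref{thm:seg}).

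\subsection{Related work}

\citet{TB} prove that identifiability is necessary, and for large signals sufficient, for the thresholded Lasso and thresholded BP. \citet{GSST} extend this to polyhedral gauges, building on \citet{ST}. \citet{DBJSS} extend it to sparse corruptions, for the version of Robust Lasso-Zero without dictionaries, and leave the full procedure aside. All these results concern a single convex program. Theorem~\ref{thm:example} shows that their necessary condition does not carry over to Lasso-Zero.

Aggregating randomized fits is known to improve on the Lasso \citep{MB,WNRZ}. Those methods reweight or subsample the predictors, so each run has its own $\ell_1$ geometry. In Lasso-Zero every run faces the same barrier. A single large random dictionary is used to absorb noise by \citet{MNPT}, without aggregation. Our construction exploits the instability of interpolation with a nearly square matrix, which is analyzed for BP by \citet{LW}.

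Proposition~\ref{prop:gordon} is an application of the comparison inequality of \citet{Gordon} in the convex form of \citet{TOH}, in the spirit of \citet{ALMT}. The role of compatibility for the Lasso at large signals was identified by \citet{Bellec}. Monotone cones were used for total variation denoising by \citet{GLCS}, and we use them in a similar way.

\subsection{Organization of the paper}

Section~\ref{sec:def} recalls the estimator. Section~\ref{sec:beyond} treats designs with $\rho>1$, Section~\ref{sec:uniform} treats recovery under a beta-min condition alone, and Section~\ref{sec:seg} treats segmentation. Section~\ref{sec:disc} discusses the scope of the results. The longer proofs are in the appendix.

\medskip
\textbf{Notation:} We write $X_I$ and $b_I$ for the columns and entries indexed by $I$, and $\comp I$ for the complement of $I$. A \emph{pattern on $S$} is a vector $\theta\in\{-1,0,1\}^p$ with support $S$. A design is \emph{standardized} if its columns have Euclidean norm $\sqrt n$. The standard normal distribution function is $\Phi$. The letters $c,C$ denote positive absolute constants whose values may change.

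\section{Lasso-Zero}\label{sec:def}

\begin{defn}[\citealp{DS}]
Let $M\ge1$ and $q\ge n-\rank X$. Draw $G^{(1)},\dots,G^{(M)}\in\R^{n\times q}$ with i.i.d.\ $N(0,\nu^2)$ entries, independently of $\epsilon$. Let $(\bh^{(k)},\gh^{(k)})$ solve
\begin{equation}\label{ebp}
\min_{b,\gamma}\ \norm b_1+\norm\gamma_1\quad\text{s.t.}\quad y=Xb+G\gamma
\end{equation}
with $G=G^{(k)}$, and let $\bmed$ be the componentwise median of $\bh^{(1)},\dots,\bh^{(M)}$. The estimator $\blz_\tau$ sets to zero the entries of $\bmed$ of modulus at most $\tau$.
\end{defn}

The scale is $\nu=1$ unless we say otherwise. Ties in~\eqref{ebp} are broken by a fixed measurable rule. For even $M$ the median is the mean of the two middle values. The recovery event is
\[
\Rec(\beta^0):=\{\exists\,\tau\ge0:\ \sign(\blz_\tau)=\sign(\beta^0)\}.
\]
An upper bound on its probability applies to every rule for choosing $\tau$, including the quantile universal threshold.

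We write $B_M(x):=\p(\mathrm{Bin}(M,x)\ge M/2)$. With $m=\lceil M/2\rceil$, the inequality $\binom{M-1}{m-1}\le2^{M-1}/\sqrt M$ gives
\begin{equation}\label{binlip}
B_M'(x)=M\binom{M-1}{m-1}x^{m-1}(1-x)^{M-m}\le2\sqrt M .
\end{equation}

\section{Theoretical results}

\subsection{Analysis beyond the null space property}\label{sec:beyond}

We start with the limit that no design can exceed.

\begin{theorem}\label{thm:lower}
Assume $\rho(X,S)\ge\rho>1$. There is a pattern $\theta$ on $S$ such that, for every $\beta^0$ with signs $\theta$ and all $q,M$,
\[
\p(\Rec(\beta^0))\le B_M\Big(\frac12+\frac1{2\rho}\Big)\le 1-\frac{\rho-1}{2(\rho+1)(M+1)}\,(1-\rho^{-2})^{M/2}.
\]
If $M$ is odd and $M<\rho$, the probability is zero.
\end{theorem}

\begin{proof}
Take $0\ne h\in\ker X$ with $\norm{h_S}_1\ge\rho\norm{h_{\comp S}}_1$, and a pattern with $\theta_jh_j=\abs{h_j}$ on $S$. Let $b$ be $\ell_1$-minimal and $F=\{j\in S:\theta_jb_j>0\}$. For small $t>0$,
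\[
\norm b_1\le\norm{b-th}_1\le\norm b_1-t\norm{h_F}_1+t\norm{h_{\comp F}}_1 .
\]
Hence, with $x=\frac12+\frac1{2\rho}$,
\begin{equation}\label{half}
\norm{h_F}_1\le\tfrac12\norm h_1\le x\norm{h_S}_1 .
\end{equation}
This holds for the set $F_k$ of each run. Given $\epsilon$ these sets are i.i.d., so taking expectations yields an index $j\in S$ with $\p(j\in F_k\mid\epsilon)\le x$. Recovery requires $j\in F_k$ for at least $M/2$ runs, which proves the first inequality.

For the second, let $m=\lceil M/2\rceil$ and note that
\[
1-B_M(x)\ge\binom M{m-1}x^{m-1}(1-x)^{M-m+1}\ge\frac{2^M}{2(M+1)}\,\big(x(1-x)\big)^{M/2}\,\frac{1-x}x .
\]
If $M$ is odd, recovery puts every $j\in S$ in at least $(M+1)/2$ of the sets $F_k$. Summing~\eqref{half} over $k$ gives $(M+1)/2\le Mx$, that is, $\rho\le M$.
\end{proof}

Inequality~\eqref{half} shows that $F\ne S$, which is the known barrier for a single $\ell_1$-minimal vector. The next theorem shows that Gaussian dictionaries can use all the room that~\eqref{half} leaves.

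\begin{theorem}\label{thm:example}
Let $\rho>1$ and run Lasso-Zero with $q=n$.
\begin{enumerate}[(a)]
\item For every $\rho'>\rho$ there is an integer $s$ with the following property. For every $M$ there are $n$, a standardized $X\in\R^{n\times(n+1)}$ of rank $n$, a set $S$ of size $s$ with $\rho(X,S)=\rho$, and $a,\tau>0$, such that for every pattern $\theta$ on $S$ and $\beta^0=a\sigma\theta$,
\[
\p\big(\sign(\blz_{\tau\sigma})\ne\theta\big)\le(s+3)\,(1-\rho'^{-2})^{M/2}.
\]
\item For every $D\ge1$ there is $s\le C(\rho D)^3$ with the following property. For every $p\ge2s$ and all sufficiently large $n$ there are $a>0$ and a standardized $X\in\R^{n\times p}$ with $\rho(X,\{1,\dots,s\})=\rho$, any $p-1$ of whose columns are independent, such that
\[
\p\big(\sign(\blz_{a\sigma/2})\ne\sign(\beta^0)\big)\le2p\exp\Big(-\frac M{18\rho^2D^2}\Big)+\frac1n
\]
for every $M$ and every $\beta^0$ with at most $p/40$ nonzero entries, all of modulus in $[a\sigma,Da\sigma]$.
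\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:example}. On a design of low rank, a square dictionary turns the noise into a symmetric perturbation of $\beta^0$ that is drawn afresh in each run. We choose the design so that this perturbation is large on $s$ coordinates and negligible on the others. It flips enough signs to make the perturbed vector nearly $\ell_1$-minimal, so BP hardly moves it along the kernel. The median then removes the perturbation.

In part~(b) the support is arbitrary and each signal is the unique sparsest representation of $X\beta^0$, so the design does not simply encode the answer.

Let $e_M(\rho)$ be the infimum of $\max_\theta\{1-\p(\Rec(a\sigma\theta))\}$, where $\theta$ ranges over the patterns on $S$. The infimum is taken over all $q$, all $a>0$, and all designs and supports, of any size, with $\rho(X,S)\ge\rho$. Theorems~\ref{thm:lower} and~\ref{thm:example}(a) give its exact exponent.

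\begin{corollary}\label{cor:exponent}
For every $\rho>1$,
\[
\lim_{M\to\infty}\frac1M\log e_M(\rho)=\frac12\log(1-\rho^{-2}).
\]
The limit is the same if we require $q=n$ and $X$ standardized with $\rank X=n<p$.
\end{corollary}

At a fixed confidence level, the price of a null space constant $\rho$ is about $\rho^2$ dictionaries. By~\eqref{binlip} and $B_M(1/2)\le3/4$, recovering each pattern with probability $0.95$ requires $M\ge\rho^2/25$. On the design of Theorem~\ref{thm:example}(b) with $D=1$ and $p=40s$, it is enough to take $M\ge C\rho^2\log(2\rho)$.

\subsection{Analysis under a beta-min condition alone}\label{sec:uniform}

The theorem of Descloux and Sardy puts no upper limit on the coefficients. For a nonempty set $S$, the corresponding measure of performance is
\[
R_{q,M}(X,S):=\lim_{b\to\infty}\ \inf\big\{\p(\Rec(\beta^0)):\ \beta^0\text{ has support }S,\ \beta^0_{\min}\ge b\big\}.
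\]
Their theorem gives $R_{0,1}(X,S)=1$ when $\rho(X,S)<1$ and $\rank X=n$. In this section $\nu>0$ is arbitrary, and we assume:
\begin{enumerate}
\item[(U)] for each $z$ in the range of $X$, the minimizer of $\norm b_1$ subject to $Xb=z$ is unique.
\end{enumerate}
This holds if the columns of $X$ are independent or in general position \citep{TB}. For a pattern $\theta$ on a set $T$, let
\[
K_\theta:=\{u\in\R^n: X_T^\top u=\theta_T,\ \norm{X^\top u}_\infty\le1\}.
\]
We say that $G$ \emph{certifies} $\theta$ if $\norm{G^\top u}_\infty\le1$ for some $u\in K_\theta$. Let $\pi(\theta)$ be the probability of this event, and let $\pi_S$ be the minimum of $\pi(\theta)$ over the patterns on $S$.

\begin{theorem}\label{thm:uniform}
Under (U), for all $q$ and $M$,
\begin{equation}\label{twosided}
1-\big(4(1-\pi_S)\big)^{M/2}\ \le\ R_{q,M}(X,S)\ \le\ \frac12+\sqrt M\,\pi_S .
\end{equation}
Moreover, if $\theta'$ is a pattern on $S'\subset S$ with $K_{\theta'}\ne\emptyset$, then
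\begin{equation}\label{blind}
R_{q,M}(X,S)\le2^{-\abs{S\setminus S'}}+M\pi(\theta').
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:uniform}, does not use the law of $\epsilon$. If $\theta_jh_j=\abs{h_j}$ on $S$, every $u\in K_\theta$ satisfies
\begin{equation}\label{dual}
\norm{h_S}_1-\norm{h_{\comp S}}_1\le\ip u{Xh}.
\end{equation}
So $\rho(X,S)>1$ forces $\pi_S=0$, and then $R_{q,M}(X,S)\le1/2$ for all $q$ and $M$. Under (U), a guarantee like that of Theorem~\ref{thm:example} therefore cannot rest on a beta-min condition alone.

To evaluate $\pi(\theta)$, define for $z\in\R^q$ and $t>0$
\[
d(z,t):=\max_{\norm\gamma_2=1}\{\ip z\gamma-t\norm\gamma_1\}.
\]
This equals $\norm{(\abs z-t)_+}_2$ if $\norm z_\infty\ge t$, and is negative otherwise. Let $g\sim N_n(0,I)$ and $g'\sim N_q(0,I)$ be independent, and put
\[
W(u):=\frac{\ip gu}{\norm u_2}-d\Big(g',\frac1{\nu\norm u_2}\Big),\qquad
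\mathcal A_\theta:=\{\exists\,u\in K_\theta:W(u)\ge0\}.
\]

\begin{prop}\label{prop:gordon}
For $q\ge1$ and $\theta\ne0$, we have $\pi(\theta)\le2\p(\mathcal A_\theta)$ and $1-\pi(\theta)\le2(1-\p(\mathcal A_\theta))$.
\end{prop}

\begin{proof}
We use the following theorem of \citet{TOH}. Let $K,K'$ be compact and convex, let $\psi$ be continuous and convex-concave, and let $G_0$ be a standard Gaussian matrix. Put
\begin{align*}
Y&=\min_{u\in K}\max_{\gamma\in K'}\{\ip{G_0^\top u}\gamma+\psi(u,\gamma)\},\\
Y'&=\min_{u\in K}\max_{\gamma\in K'}\{\norm u_2\ip{g'}\gamma-\norm\gamma_2\ip gu+\psi(u,\gamma)\}.
\end{align*}
Then $\p(Y<t)\le2\p(Y'\le t)$ and $\p(Y>t)\le2\p(Y'\ge t)$ for all $t$.

We may assume $K_\theta\neq\emptyset$. Let $K$ be its intersection with a large ball, $K'$ the unit Euclidean ball, $G_0=G/\nu$ and $\psi=-\norm\gamma_1/\nu$. Both $Y$ and $Y'$ are nonnegative. The first vanishes exactly when some $u\in K$ has $\norm{G^\top u}_\infty\le1$. The second vanishes exactly when some $u\in K$ has $W(u)\ge0$. Let $t\downarrow0$, and then let the radius of the ball tend to infinity.
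\end{proof}

The design can thus be summarized by the number
\[
\Delta:=\min_\theta\ \E\sup_{u\in K_\theta}W(u),
\]
where $\theta$ ranges over the patterns on $S$ and $\sup\emptyset=-\infty$.

\begin{corollary}\label{cor:delta}
Assume (U) and $q\ge1$, and write $R=R_{q,M}(X,S)$.
\begin{enumerate}[(a)]
\item If $\Delta\ge0$, then $R\ge1-(8e^{-\Delta^2/4})^{M/2}$. If $\Delta\le0$, then $R\le\frac12+2\sqrt Me^{-\Delta^2/4}$.
\item Let $q\ge2n$ and $\nu=1$. Unless
\begin{equation}\label{compat}
\norm{h_S}_1\le\norm{h_{\comp S}}_1+4\norm{Xh}_2\quad\text{for all }h\in\R^p,
\end{equation}
we have $R\le\frac12+C\sqrt Me^{-cn}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The supremum of $W$ over a nonempty $K_\theta$ is a $\sqrt2$-Lipschitz function of $(g,g')$. Gaussian concentration, Proposition~\ref{prop:gordon} and~\eqref{twosided} give (a). If $h$ violates~\eqref{compat}, then by~\eqref{dual} there is a pattern $\theta$ with $\norm u_2>4$ on $K_\theta$. On this set $W(u)\le\norm g_2-\norm{g'}_2+\sqrt q/4$. Hence $\Delta\le\sqrt n-\frac34\sqrt q+1\le1-0.06\sqrt n$, and (b) follows from (a).
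\end{proof}

For example, $R\ge0.95$ when $\Delta\ge6$, and $R\le0.55$ when $\Delta\le-\sqrt{16+2\log M}$. Condition~\eqref{compat} is a compatibility condition. Thresholded BP needs no such condition, but it returns with dictionaries of size $q\geq2n$, unless $M$ is exponential in $n$.

\subsection{The segmentation problem}\label{sec:seg}

Let $X\in\R^{n\times(n-1)}$ be the matrix with entries $\one_{\{i>j\}}$, with its columns centered. Then $\beta^0$ lists the jumps of a piecewise constant signal. Let
\[
S=\{j_1,\dots,j_s\},\qquad j_k=\lfloor kn/(s+1)\rfloor,\qquad 1\le s\le n-1 .
\]
The kernel of $X$ is trivial, so $\rho(X,S)=0$. Thresholded BP applied to the centered response recovers any number of sufficiently large jumps. Lasso-Zero does not, whether or not the response is centered.

\begin{theorem}\label{thm:seg}
There are absolute constants $c_0,C_0>0$ such that the following holds as $n\to\infty$, with $n\le q\le2n$ and $n^{-1/4}\le\nu\le1$. Let
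\[
s^\star:=\min\bigg\{\Big(\frac{n^2}{\nu^2\log n}\Big)^{1/3},\ \frac n{\nu\sqrt{q-n}}\bigg\}.
\]
\begin{enumerate}[(a)]
\item If $s\le c_0s^\star$, then $R_{q,M}(X,S)\to1$, uniformly in $M$.
\item If $s\ge C_0s^\star$ and $\log M=o(n^{1/3})$, then $R_{q,M}(X,S)\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:seg}. For this design, \citet{DS} scale the dictionary by matching quantiles of $\norm{X^\top\epsilon}_\infty$ and $\norm{G^\top\epsilon}_\infty$, which corresponds to $\nu^2$ of order $1/\log n$. At that scale the critical number of jumps has order $n^{2/3}$ for $q=n$, and order $\sqrt{n\log n}$ for $q=2n$.

\section{Discussion}\label{sec:disc}

The median of $\ell_1$-minimal vectors can recover patterns that none of them has, and Corollary~\ref{cor:exponent} gives the best error exponent with which Lasso-Zero can do so. Under (U) and a beta-min condition alone, the null space property remains necessary, and it is no longer sufficient.

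The designs of Theorem~\ref{thm:example} are built for the purpose. They have low rank, or are close to a matrix of low rank, and we have not quantified how large $n$ must be. Whether the same effect occurs for common random designs is open. The negative results of Sections~\ref{sec:uniform} and~\ref{sec:seg} use coefficients of very different sizes. They do not describe signals with equal amplitudes, such as those simulated by \citet{DS}. Finally, our positive results use a well-chosen threshold and say nothing about selecting it from the data.

\appendix

\section{Proof of Theorem~\ref{thm:example}}\label{app:example}

By homogeneity we take $\sigma=1$. We use designs $X=\sqrt n\,V\bar X$, where $\bar X\in\R^{r\times p}$ is fixed, has rank $r$ and has unit columns, and $V\in\R^{n\times r}$ has orthonormal columns. Such a design is standardized and has the same kernel as $\bar X$. Let $\epsilon^\perp=\epsilon-VV^\top\epsilon$ and
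\[
\mathcal E_n:=\big\{\epsilon:\ \norm{V^\top\epsilon}_2\le n^{1/4},\ \abs{\norm{\epsilon^\perp}_2-\sqrt n}\le n^{1/4}\big\}.
\]
For large $n$, $\p(\epsilon\notin\mathcal E_n)\le1/n$. In the two lemmas below $\epsilon\in\mathcal E_n$ is fixed, and probabilities refer to one dictionary $G\in\R^{n\times n}$ and to auxiliary randomness.

\begin{lemma}\label{lem:student}
Fix $\bar X$ and $\eta>0$. For all large $n$ and all $\epsilon\in\mathcal E_n$, the dictionary can be coupled with $T=\tilde Z/\chi$, where $\tilde Z\sim N_r(0,I)$ and $\chi^2\sim\chi^2_{r+1}$ are independent, so that the following holds with probability at least $1-\eta$. For every $\beta^0$, every solution of~\eqref{ebp} satisfies
\[
\norm{\bar X(\bh-\beta^0)-T}_2\le\eta .
\]
\end{lemma}

\begin{proof}
Let $V_+=(V\mid\epsilon^\perp/\norm{\epsilon^\perp}_2)$ and complete it to an orthogonal matrix $(V_+\mid V_-)$. Let the columns of $U\in\R^{n\times(r+1)}$ be a uniformly chosen orthonormal basis of $\ker(V_-^\top G)$, and put $H=V_+^\top GU$. Then $U$ is a uniform orthonormal frame, and $H$ is an independent standard Gaussian square matrix of size $r+1$. Since $GU=V_+H$, we have $G^{-1}V_+=UH^{-1}$.

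Put $z=\bar X(b-\beta^0)$ and eliminate $\gamma=G^{-1}(y-Xb)$ from~\eqref{ebp}. The vector $\hat z=\bar X(\bh-\beta^0)$ minimizes $N(\bar X\beta^0+z)+nF_n(z)$, where $N(x)=\min\{\norm b_1:\bar Xb=x\}$ is a fixed norm on $\R^r$ and
\[
F_n(z)=\frac1{\sqrt n}\bigg\lVert UH^{-1}\begin{pmatrix}V^\top\epsilon/\sqrt n-z\\ \norm{\epsilon^\perp}_2/\sqrt n\end{pmatrix}\bigg\rVert_1 .
\]
The frame $U$ has the law of $\Gamma(\Gamma^\top\Gamma)^{-1/2}$ for a standard Gaussian $\Gamma\in\R^{n\times(r+1)}$. By the law of large numbers, $\norm{Ux}_1/\sqrt n\to m_1\norm x_2$ in probability, uniformly on the unit sphere, where $m_1=\E\abs{N(0,1)}$. The law of $H$ does not depend on $n$. So $F_n-F\to0$ in probability, uniformly on bounded sets and over $\epsilon\in\mathcal E_n$, where
\[
F(z)=m_1\bigg\lVert H^{-1}\begin{pmatrix}-z\\1\end{pmatrix}\bigg\rVert_2 .
\]
Let $\xi^\top$ be the last row of $H$ and $H'$ the other rows. Minimizing $F$ amounts to minimizing $\norm x_2$ subject to $\ip\xi x=1$, with $z=-H'x$. The unique minimizer is therefore $T=-H'\xi/\norm\xi_2^2$, which has the stated law.

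Let $\kappa=\min\{F(z)-F(T):\norm{z-T}_2=\eta\}>0$. With probability tending to one, $F_n(z)-F_n(T)\ge\kappa/2$ on this sphere, and $n\kappa/(2\eta)$ exceeds the Lipschitz constant of $N$. Convexity then gives $F_n(z)-F_n(T)\ge\kappa\norm{z-T}_2/(2\eta)$ outside the sphere. No point outside the sphere can be a minimizer, whatever $\beta^0$ is.
\end{proof}

\begin{lemma}\label{lem:core}
Let $\rho>1$, $\mu>0$ and $\eta\in(0,1)$. Let $s\ge C\eta^{-3}$ be even, with $C$ large enough, let $L\ge s$ and $p=s+L$, and let $k\ge0$ satisfy
\begin{equation}\label{slack}
2\Phi(\mu)-1+\eta\le\frac{1-2k/L}\rho .
\end{equation}
There are $a_0>0$ and $\bar X\in\R^{(p-1)\times p}$ with unit columns, whose kernel is spanned by the vector
\[
h_j=(-1)^j\quad(j\le s),\qquad h_j=-\frac s{\rho L}\quad(j>s),
\]
with the following property. For all large $n$ and all $\epsilon\in\mathcal E_n$, the dictionary can be coupled with $Z\sim N_s(0,I)$ so that, on an event $\Omega$ of probability at least $1-\eta$,
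\begin{equation}\label{perturb}
\norm{\bh-\beta^0-a_0(Z,0)}_\infty\le2\eta a_0 .
\end{equation}
This holds for every solution of~\eqref{ebp} and every $\beta^0$ with $\max_{j\le s}\abs{\beta^0_j}\le\mu a_0$ and at most $k$ nonzero entries among the last $L$.
\end{lemma}

\begin{proof}
\emph{The design.} Write $\R^{p-1}=\R^s\oplus\R^{L-1}$ and let $\delta>0$ be small. Let $x_1,\dots,x_s\in\R^s$ be the columns of $B=(\delta^2I+(1-\delta^2)\one\one^\top)^{1/2}$. Let $w_1,\dots,w_L\in\R^{L-1}$ be the unit vertices of a centered regular simplex. Put
\[
\bar x=\frac\rho s\sum_{j\le s}(-1)^jx_j,\qquad x_{s+l}=\bar x+\sqrt{1-\norm{\bar x}_2^2}\;w_l ,
\]
where $\norm{\bar x}_2^2=\rho^2\delta^2/s<1$. The matrix $\bar X=(x_1\mid\dots\mid x_p)$ has unit columns and $\bar Xh=0$.

For $z=(z',z'')$ let $Jz=(B^{-1}z',\zeta'')$, where $\zeta''\in\R^L$ is the unique vector with zero sum such that $\sqrt{1-\norm{\bar x}_2^2}\sum_l\zeta''_lw_l=z''$. Then $\bar XJ=I$. So $\bar X$ has rank $p-1$ and $h$ spans its kernel.

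\emph{The perturbation.} Let $a_0=1/(\delta\sqrt p)$. Take $T=\tilde Z/\chi$ as in Lemma~\ref{lem:student}, so that $\chi^2\sim\chi^2_p$. Let $Z$ consist of the first $s$ entries of $\tilde Z$, and let $\bar Z$ be their mean. As $\delta\to0$ we have $\delta B^{-1}\to I-\one\one^\top/s$, while the map $z''\mapsto\zeta''$ stays bounded. Hence
\[
JT/a_0\longrightarrow\frac{\sqrt p}\chi\,(Z-\bar Z\one,\,0).
\]
By Gaussian tail bounds, this limit is within $O(s^{-1/2}\log s)$ of $(Z,0)$ in sup-norm, except with probability $O(1/s)$. For $s\ge C\eta^{-3}$, the distance is at most $\eta/2$ and the probability is at most $\eta/4$. By Hoeffding's inequality, with probability at least $1-\eta/4$ both counts $N_\pm=\#\{j\le s:\pm h_jZ_j<-\mu\}$ satisfy
\begin{equation}\label{counts}
N_\pm>s\big(1-\Phi(\mu)-\eta/2\big).
\end{equation}
Now fix $\delta$ small enough, and then apply Lemma~\ref{lem:student} with a small enough tolerance. We obtain an event $\Omega$ of probability at least $1-\eta$ on which~\eqref{counts} holds and $\zeta:=J\bar X(\bh-\beta^0)/a_0$ satisfies
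\[
\abs{\zeta_j-Z_j}\le\eta\quad(j\le s),\qquad\abs{\zeta_j}<\eta\abs{h_j}\quad(j>s).
\]

\emph{The component along the kernel.} We have $(\bh-\beta^0)/a_0=\zeta-\hat th$ for some $\hat t$. Since $\bh$ is $\ell_1$-minimal, $\hat t$ minimizes the convex function
\[
f(t)=\sum_j\abs{\beta^0_j/a_0+\zeta_j-th_j}.
\]
At $t=\eta$, the $j$th term has left derivative at least $-\abs{h_j}$. The derivative equals $+\abs{h_j}$ if $(\beta^0_j/a_0+\zeta_j)/h_j<\eta$. This is the case for the indices counted in $N_+$, and for all $j>s$ with $\beta^0_j=0$. By~\eqref{counts} and~\eqref{slack}, the left derivative of $f$ at $\eta$ is at least
\[
2N_+-s+\frac s{\rho L}(L-2k)>s\Big(1-2\Phi(\mu)-\eta+\frac{1-2k/L}\rho\Big)\ge0 .
\]
Hence $\hat t\le\eta$. The same argument with $N_-$ gives $\hat t\ge-\eta$. Since $\norm h_\infty\le1$, this proves~\eqref{perturb}.
\end{proof}

For this design and $S=\{1,\dots,s\}$ we have $\rho(X,S)=\rho$. No entry of $h$ vanishes, so any $p-1$ columns are independent. Below we apply Lemma~\ref{lem:core} independently to each run, conditionally on $\epsilon\in\mathcal E_n$.

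\begin{proof}[Proof of Theorem~\ref{thm:example}(a)]
Since $\rho'>\rho$, we can choose $\mu$ and $\eta$ with
\[
2\Phi(\mu)-1+\eta\le\frac1\rho,\qquad\Phi(\mu-6\eta)-\eta\ge x':=\frac12+\frac1{2\rho'} .
\]
Use Lemma~\ref{lem:core} with $L=s$ and $k=0$, and put $a=\mu a_0$ and $\tau=3\eta a_0$. On $\Omega$, every solution has $\max_{j>s}\abs{\bh_j}<\tau$. For $j\le s$, on $\Omega\cap\{\theta_jZ_j>6\eta-\mu\}$ every solution has $\theta_j\bh_j>\tau$.

Each of these $s+1$ events has conditional probability at least $x'$. By Chernoff's bound, the probability that a given one occurs in at most $M/2$ runs is at most
\[
\lambda:=\big(4x'(1-x')\big)^{M/2}=(1-\rho'^{-2})^{M/2}.
\]
If each occurs in more than $M/2$ runs, then $\sign(\blz_\tau)=\theta$. Taking $n\ge1/\lambda$ bounds the error by $(s+2)\lambda$.

It remains to raise the rank to $n$. Let $f_1,\dots,f_{n+1-2s}$ be an orthonormal basis of the orthogonal complement of the range of $X$. Append the columns $\sqrt{1-\omega^2}\,X_{2s}+\omega\sqrt n\,f_i$, and call the result $X^\omega$. For $\omega\in(0,1)$ it is standardized, has $n+1$ columns and has rank $n$. Its kernel is spanned by $(h,0)$, so $\rho(X^\omega,S)=\rho$. The response does not depend on $\omega$.

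Fix $\theta$, $\epsilon$ and $G$. The solutions minimize $\norm b_1+\norm{G^{-1}(y-X^\omega b)}_1$, and their $\ell_1$-norm is at most $\norm{G^{-1}y}_1$. Their limit points as $\omega\to0$ are therefore solutions for $X^0$. In a solution for $X^0$, the coefficients of the copies of $X_{2s}$ have a common sign, and adding them up gives a solution for $X$. So on each of the $s+1$ events above, the corresponding strict inequality persists for all sufficiently small $\omega$. There are finitely many patterns and runs. Hence one deterministic $\omega>0$ is small enough outside an event of probability $\lambda$, and the total error is at most $(s+3)\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}(b)]
Take $\mu=1/\rho$, $\eta=1/(100\rho D)$, the smallest admissible $s$, $L=p-s$ and $k=\lfloor p/40\rfloor$. Then $2k/L\le0.1$ and $2\Phi(\mu)-1\le0.8/\rho$, so~\eqref{slack} holds. Put $a=100\eta a_0$, so that $Da=\mu a_0$.

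By~\eqref{perturb}, each of the $2p$ events $\{\pm(\bh_j-\beta^0_j)<a/2\}$ has conditional probability at least
\[
\Phi(48\eta)-\eta\ge\tfrac12+17\eta,
\]
because $\Phi(x)\ge\frac12+0.38x$ on $[0,\frac12]$. By Hoeffding's inequality, all of them occur in more than $M/2$ runs, except with probability at most $2p\,e^{-578M\eta^2}\le2p\,e^{-M/(18\rho^2D^2)}$. In that case $\norm{\bmed-\beta^0}_\infty<a/2$, and thresholding at $a/2$ gives the signs of $\beta^0$. Adding $\p(\epsilon\notin\mathcal E_n)$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

Let $A=(X\mid G)$, which has rank $n$ almost surely. By linear programming duality, a feasible $z=(b,\gamma)$ solves~\eqref{ebp} if and only if some $u$ satisfies $\norm{A^\top u}_\infty\le1$ and $A_j^\top u=\sign(z_j)$ on the support of $z$. One such dual vector serves for all solutions.

\begin{lemma}\label{lem:frozen}
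Assume (U).
\begin{enumerate}[(i)]
\item Almost surely, \eqref{ebp} has a unique solution $\hat z(y)=(\bh(y),\gh(y))$ for every $y$, and the map $\hat z$ is Lipschitz and positively homogeneous. If $G$ certifies $\sign(\beta)$, then $\hat z(X\beta)=(\beta,0)$.
\item Fix a pattern $\theta'$ with $K_{\theta'}\ne\emptyset$ and put $y'=X\theta'$. Almost surely, if $G$ does not certify $\theta'$, then $\sign(\hat z(\cdot))$ is constant near $y'$.
\item In the setting of (ii), if $\theta'_j=0$ and $x\ne0$, then $\p(\bh_j(y')=x)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following fact: a fixed independent family of $k$ vectors almost surely stays independent when at most $n-k$ columns of $G$ are added.

(i) Call a column $A_j$ \emph{tight} for $u$ if $\abs{A_j^\top u}=1$. If $\norm{X^\top u}_\infty\le1$, the tight columns $X_I$ are independent. Otherwise the vector equal to $X_I^\top u$ on $I$ and zero elsewhere could be moved along the kernel without changing its signs, which contradicts (U).

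Suppose $\norm{A^\top u}_\infty\le1$ and the tight columns $X_I,G_J$ are dependent. Then $\abs I+\abs J>n$. The columns $X_I$, together with $n-\abs I$ columns of $G_J$, determine $u$ up to finitely many choices of signs. A further column is tight for one of these vectors with probability zero. So almost surely the tight columns are always independent, and the solution is unique for every $y$.

The map $\hat z$ takes its values among finitely many linear maps and has a closed graph. It is therefore continuous and piecewise linear, hence Lipschitz. Homogeneity is clear, and the last claim follows from duality.

(ii) If $\gh(y')=0$, then $\bh(y')=\theta'$ by (U), and the dual vector shows that $G$ certifies $\theta'$. So let $I$ and $J\ne\emptyset$ be the supports of $\bh(y')$ and $\gh(y')$. The columns $X_I,G_J$ are independent, so $y'$ is not in the span of $X_I$. The family $X_I,y',G_J$ is dependent, which forces $\abs I+\abs J=n$. Thus $X_I,G_J$ is a basis in which $y'$ has no zero coordinate. Nearby responses have coordinates with the same signs, and the same dual vector shows that these are optimal.

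(iii) If $\bh_j(y')=x$, then $G$ does not certify $\theta'$, and $j\in I$. The family $X_{I\setminus\{j\}},\,y'-xX_j$ is independent. Adding $G_J$ to it gives $n$ dependent vectors, which has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
\emph{Lower bound.} Let $L$ be the largest Lipschitz constant, from $\ell_2$ to $\ell_\infty$, of the $M$ solution maps. It does not depend on $\beta^0$. The probability that at least $M/2$ dictionaries fail to certify $\sign(\beta^0)$ is at most $2^M(1-\pi_S)^{M/2}$. Outside this event, Lemma~\ref{lem:frozen}(i) gives $\norm{\bmed-\beta^0}_\infty\le L\norm\epsilon_2$. Recovery follows if $\beta^0_{\min}>2L\norm\epsilon_2$, and $\p(2L\norm\epsilon_2\ge b)\to0$ as $b\to\infty$.

\emph{Test signals.} Let $\theta'$ be a pattern on $S'\subset S$ with $K_{\theta'}\ne\emptyset$. For a pattern $\varphi$ on $S\setminus S'$ and $t\geq1$, put $\beta^{t,\varphi}=t^2\theta'+t\varphi$. Then
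\[
R_{q,M}(X,S)\le\liminf_{t\to\infty}\p(\Rec(\beta^{t,\varphi})).
\]
We use the same noise and dictionaries for all these signals. Dividing the response by $t^2$ does not affect recovery, and the rescaled response tends to $y'=X\theta'$.

Fix $j\in S\setminus S'$. By Lemma~\ref{lem:frozen}(iii) and independence, almost surely no two of the numbers $\bh^{(k)}_j(y')$ are opposite and nonzero. Consequently:
\begin{equation}\label{zero}
\begin{gathered}
\text{if }\bmed_j(y')=0,\text{ then fewer than $M/2$ of these numbers are positive}\\
\text{and fewer than $M/2$ are negative.}
\end{gathered}
\end{equation}

\emph{Proof of~\eqref{blind}.} With probability at least $1-M\pi(\theta')$, no dictionary certifies $\theta'$. The sign of $\bmed_j$ is then constant near $y'$ for each $j\in S\setminus S'$. This follows from continuity if $\bmed_j(y')\ne0$, and from~\eqref{zero} and Lemma~\ref{lem:frozen}(ii) otherwise. So for large $t$ at most one $\varphi$ is recovered. Averaging over $\varphi$ and applying the reverse Fatou lemma gives~\eqref{blind}.

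\emph{Upper bound in~\eqref{twosided}.} We choose a pattern $\theta$ on a set $T\subset S$ and an index $j\in T$ such that $\pi(\theta)=\pi_S$ and $K_{\theta'}\ne\emptyset$, where $\theta'$ is $\theta$ with its $j$th entry set to zero. If $K_\theta\ne\emptyset$ for all patterns on $S$, take $T=S$ and a minimizer of $\pi$. Otherwise $\pi_S=0$, and we take $\theta$ of minimal support in $S$ with $K_\theta=\emptyset$. Replacing $\theta$ by $-\theta$ if needed, assume $\theta_j=1$.

Let $\varphi^\pm$ equal $\pm1$ at $j$ and $1$ on $S\setminus T$. Let $N_1$ count the runs with $\bh^{(k)}_j(y')>0$. Let $N_2\ge N_1$ count the runs in which $\bh^{(k)}_j(y')>0$ or $G^{(k)}$ certifies $\theta$.

Suppose both $\beta^{t,\varphi^+}$ and $\beta^{t,\varphi^-}$ are recovered for arbitrarily large $t$. By continuity $\bmed_j(y')=0$, so $N_1<M/2$ by~\eqref{zero}. On the other hand, at least $M/2$ runs have a positive $j$th coefficient for $\beta^{t,\varphi^+}$. Consider such a run, with $t$ large.
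\begin{itemize}
\item If it does not certify $\theta'$, then $\bh_j^{(k)}(y')>0$ by Lemma~\ref{lem:frozen}(ii).
\item If it certifies $\theta'$, its rescaled solution is close to $(\theta',0)$, and so has signs $\theta$ on $T$. Its dual vector shows that $G^{(k)}$ certifies $\theta$.
\end{itemize}
Thus $N_2\ge M/2$. The counts $N_1$ and $N_2$ are binomial, with parameters $x_1\le x_2\le x_1+\pi_S$. By the reverse Fatou lemma and~\eqref{binlip},
\[
2R_{q,M}(X,S)\le1+\p(N_1<M/2\le N_2)=1+B_M(x_2)-B_M(x_1)\le1+2\sqrt M\,\pi_S .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:seg}}\label{app:seg}

The columns of $X$ are independent, so (U) holds and no $K_\theta$ is empty. Let $Q=I-\one\one^\top/n$. For $v=X^\top u$, with $v_0=v_n=0$, we have
\begin{equation}\label{cumsum}
(Qu)_i=v_{i-1}-v_i .
\end{equation}
So $u\in K_\theta$ means that $\norm v_\infty\le1$ and that $v$ agrees with $\theta$ on the support of $\theta$.

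Put $m=n/(s+1)$, $j_0=0$ and $j_{s+1}=n$. The blocks $I_k=(j_k,j_{k+1}]$ have lengths $\lfloor m\rfloor$ or $\lceil m\rceil$. Put also
\[
s_1=\Big(\frac{n^2}{\nu^2\log n}\Big)^{1/3},\qquad\Lambda=\Big(\frac n{\nu s^\star}\Big)^2=\max\{s_1\log n,\ q-n\}.
\]
For large $n$, we have $\sqrt n/\nu\le s^\star\le s_1\le n^{5/6}$ and $n^{2/3}\le s_1\log n\le n$.

We use two known facts. First, let $H_\ell=\sum_{i\le\ell}1/i$. The projection of a standard Gaussian vector of $\R^\ell$ on the cone of nonincreasing sequences has expected squared norm $H_\ell$. For nonnegative nonincreasing sequences the value is $H_\ell/2$ \citep{ALMT}. Second, the projection of a vector on the first cone consists of the increments of the least concave majorant of its partial sums \citep{RWD}.

\begin{lemma}\label{lem:cert}
Let $n$ be large, $s\le n^{5/6}$ and $t^2\ge16m\log n$ with $t>0$. For each pattern $\theta$ on $S$, with probability at least $1-5/n$ there is $w\in tK_\theta$ with $\norm{w-g}_2^2\le C_1t^2s^2/n$, where $C_1$ is an absolute constant.
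\end{lemma}

\begin{proof}
Cut each block into two halves, with lengths in $[m/3,m]$. We construct $w$ with zero sum so that $v=X^\top w/t$ vanishes at the cuts. Read each half that is adjacent to a jump starting from that jump. By~\eqref{cumsum}, after a deterministic change of sign, it suffices that the partial sums of $w$ on this half lie in $[0,2t]$ and end at $t$. On the first and last halves, it suffices that they lie in $[0,t]$ and end at $0$. Reversals and sign changes preserve the law of $g$.

On a half of length $\ell$, let $Y_0=0,Y_1,\dots,Y_\ell$ be the partial sums of $g$. Let $A$ be the least concave majorant of $-Y$, and let $\alpha$ be its vector of increments. Then $0\le Y_i+A_i\le2\max_l\abs{Y_l}$, and $Y+A$ vanishes at both ends. Set $w=g+\alpha+(t/\ell)\one$, omitting the last term on the first and last halves. The requirements hold if $\max_l\abs{Y_l}\le t/2$. This fails on a given half with probability at most $2e^{-t^2/(8m)}\le2/n^2$, and there are at most $2n$ halves.

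Over all halves, $\alpha$ is the projection of a standard Gaussian vector on a product of monotone cones. Its norm is $1$-Lipschitz and has second moment at most $2(s+1)H_n$. So $\norm\alpha_2^2\le Cs\log n$ with probability at least $1-1/n$. Then
\[
\norm{w-g}_2^2\le Cs\log n+12st^2/m\le C_1t^2s^2/n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seg}(a)]
Let $c_1=1/(72C_1)$ and
\[
\kappa=\frac{c_1n}{\nu^2s^2},\qquad\kappa_1=\min\{\kappa,1\},\qquad t=3\nu\sqrt{n\kappa\kappa_1}.
\]
For small $c_0$ we have $n\kappa\ge c_1\Lambda/c_0^2\ge2\Lambda$. Together with $q\le2n$, this gives
\[
q-n\le q\kappa_1/2,\qquad n\kappa_1\ge s_1\log n\ge n^{2/3}.
\]
Also $t^2/m\ge9c_1n\kappa_1/s\ge(9c_1/c_0)\log n\ge16\log n$. So Lemma~\ref{lem:cert} provides $w=tu$, with $u\in K_\theta$ and $\norm{w-g}_2^2\le n\kappa_1/8$.

The function $\psi(x)=\E(\abs{g'_1}-x)_+^2$ is convex, with $\psi(0)=1$ and $\psi(1)<1/4$. Hence $q\psi(\kappa_1)\le q(1-3\kappa_1/4)\le n-n\kappa_1/4$. Since $n\kappa_1\ge n^{2/3}$, Chebyshev's inequality shows that with probability tending to one
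\[
n-\frac{n\kappa_1}{16}\le\norm g_2^2\le4n,\qquad\norm{(\abs{g'}-\kappa_1)_+}_2^2\le n-\frac{3n\kappa_1}{16}.
\]
Then $\norm w_2\le3\sqrt n$, so $1/(\nu\norm u_2)\ge\sqrt{\kappa\kappa_1}\ge\kappa_1$. It follows that
\[
\frac{\ip gu}{\norm u_2}\ge\sqrt{\norm g_2^2-\norm{w-g}_2^2}\ge\sqrt{n-\frac{3n\kappa_1}{16}}\ge d\Big(g',\frac1{\nu\norm u_2}\Big).
\]
Thus $\p(\mathcal A_\theta)\to1$ uniformly in $\theta$. Proposition~\ref{prop:gordon} gives $\pi_S\to1$, and~\eqref{twosided} concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seg}(b)]
Let $s'=\lfloor s/2\rfloor$, and let $\theta$ be the pattern on $\{j_1,\dots,j_{s'}\}$ with $\theta_{j_k}=(-1)^k$. We show that $\p(\mathcal A_\theta)\le e^{-cn^{1/3}}$ for large $n$. Proposition~\ref{prop:gordon} and~\eqref{blind} then give
\[
R_{q,M}(X,S)\le2^{-s/2}+2Me^{-cn^{1/3}}\to0 .
\]
The constants $c,C$ below do not depend on $C_0$.

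\emph{Geometry of $K_\theta$.} Let $P$ be the orthogonal projection on the span of the indicators of the blocks $I_k$, $1\le k<s'$. Let $\mathcal C$ be the cone generated by the vectors $-\theta_{j_k}\one_{(j_k,j]}$, for $j\in I_k$ and $1\le k<s'$. By~\eqref{cumsum}, $\ip{Qu}{\one_{(j_k,j]}}=v_{j_k}-v_j$. Hence every $u\in K_\theta$ satisfies
\begin{equation}\label{geom}
\ip{Qu}f\le0\quad(f\in\mathcal C),\qquad\norm u_2^2\ge\norm{PQu}_2^2=\sum_{1\le k<s'}\frac4{\abs{I_k}}\ge\frac{cs^2}n .
\end{equation}
Up to signs, $\mathcal C$ is a product of cones of nonnegative nonincreasing sequences. So the projection $\Pi g$ of $g$ on $\mathcal C$ has $\E\norm{\Pi g}_2^2=\frac12\sum_{1\le k<s'}H_{\abs{I_k}}\ge cs\log(en/s)$.

\emph{A typical event.} Put $\Lambda'=q-n+s\log(en/s)$, so that $s\le\Lambda'\le2n$. We have $\Lambda'\ge\Lambda/6$. This is clear if $\Lambda=q-n$. Otherwise $s\ge s^\star=s_1$, and $s\log(en/s)\ge s_1\log(en/s_1)\ge\frac16s_1\log n$.

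Let $\eta>0$ be a small absolute constant. By Gaussian concentration and Bernstein's inequality, the following hold except with probability at most $Ce^{-c\eta^2\Lambda'^2/n}$, which has the required size since $\Lambda'\ge n^{2/3}/6$:
\begin{gather*}
\norm{\Pi g}_2-\norm{g-Qg}_2\ge c\sqrt{s\log(en/s)}-\eta\sqrt{\Lambda'},\qquad\norm{PQg}_2\le2\sqrt{\Lambda'},\\
\norm{g'}_2^2-\norm g_2^2\ge q-n-\eta\Lambda',\qquad\norm g_2^2\ge\tfrac34n,\qquad\norm{g'}_1\le2n,\qquad\norm{g'}_\infty>1 .
\end{gather*}

\emph{The event $\mathcal A_\theta$ is then impossible.} Suppose $u\in K_\theta$ has $W(u)\ge0$, and let $r=\norm u_2$. By~\eqref{geom}, $1/(\nu r)\le C\sqrt n/(\nu s)\le C/C_0\le1$ for large $C_0$. So $d(g',1/(\nu r))$ equals $\norm{(\abs{g'}-1/(\nu r))_+}_2$ and is positive. Put
\[
t=\ip gu/r^2>0,\qquad E=\norm{g-tu}_2^2=\norm g_2^2-t^2r^2 .
\]
We square the inequality $tr\ge d(g',1/(\nu r))$ and use $(\abs z-x)_+^2\ge z^2-2x\abs z$. This gives
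\begin{equation}\label{budget}
E+q-n-\eta\Lambda'\le\frac{4n}{\nu r}.
\end{equation}

For the left side, the first part of~\eqref{geom} yields
\[
\sqrt E\ge\sup_{f\in\mathcal C,\ \norm f_2\le1}\ip{Q(g-tu)}f\ge\norm{\Pi g}_2-\norm{g-Qg}_2 .
\]
So $cs\log(en/s)\le E+\eta^2\Lambda'$. For small $\eta$ this implies $\Lambda'\le C(E+q-n)$, and the left side of~\eqref{budget} is at least $c(E+\Lambda')$.

For the right side, we claim that $s/r\le C\sqrt{E+\Lambda'}$. If $E>n/2$, this follows from $r\ge cs/\sqrt n$. If $E\le n/2$, then $tr\ge\sqrt n/2$, and the second part of~\eqref{geom} gives
\[
cs/r\le t\norm{PQu}_2\le\sqrt E+\norm{PQg}_2\le\sqrt E+2\sqrt{\Lambda'} .
\]

Inserting both bounds into~\eqref{budget} gives $\sqrt{E+\Lambda'}\le Cn/(\nu s)$. Therefore
\[
\frac\Lambda6\le\Lambda'\le\frac{Cn^2}{\nu^2s^2}\le\frac{C\Lambda}{C_0^2},
\]
which is false for large $C_0$.
\end{proof}

\end{document}
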